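# Perfect Equilibria of Repeated Divide and Choose with Many Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players divide $n$ identical cakes by divide and choose. Their private valuations are drawn once from a finite set, so every move may leak information. Delgosha and Gohari found one trembling hand perfect (THP) equilibrium of this game. In their theorem the cutter has one even cut and one risky cut, and the prior must make the risky cut profitable in a single stage. We first remove the condition on the prior. We then keep the even cut and allow any finite set of risky cuts on which no valuation is indifferent, with any full-support prior on pairs of valuations from a common set. We describe a finite union of polytopes, each point of which is, up to $O(1/n)$, the array of average gains of an exact THP equilibrium with a deterministic path. If every two valuations disagree on some cut, then equilibria with a deterministic path have no other limits, even if they are only approximate Nash equilibria. Under the same assumptions, explicit linear inequalities decide whether play can approach the outcome in which the cutter knows the chooser's valuation. This last criterion also covers randomized strategies, and it can fail with two items and two risky cuts.

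## 1 Introduction

When the same two parties divide a resource again and again, each division has two effects. It allocates today's cake, and it tells the other party something that can be used tomorrow. This paper asks which divisions can be sustained when both parties understand this, both have private valuations, and both know when the interaction ends.

### 1.1 Repeated Fair Division

In divide and choose, Alice splits the cake in two and Bob takes one piece [2]. A repeated version with two types of chooser appears in the book of Aumann and Maschler [3]. Delgosha and Gohari [1] introduced the model studied here, with private valuations on both sides. Their main result on it [1, Theorem 4] gives Alice one non-risky cut and one risky cut. It assumes that, given any valuation of Alice, the probability that Bob prefers the other piece lies strictly between $1/2$ and $1$. It concludes that there is a trembling hand perfect (THP) equilibrium in which Bob always takes the piece he prefers.

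More recently, Brânzei, Hajiaghayi, Phillips, Shin and Wang [4] and Brânzei and Phillips [5] studied rich families of cuts. They give prior-free guarantees and regret bounds, rather than equilibria of the Bayesian game.

For general repeated games in which players know their own payoffs, the closest results concern infinite horizons. See Salomon and Forges [6] for undiscounted games and their comparison with discounted ones. For patient players, Pęski [7, 8] approximates Nash payoffs by sequential equilibria that reveal information finitely many times. With private information on several sides he assumes an open set of belief-free equilibrium payoffs. Our game has a last stage, and it is constant-sum when the two valuations coincide, so those results do not apply to it.

### 1.2 Motivation: should Bob hide his valuation?

With one risky cut, Alice can use what she learns only to decide whether to offer that cut. With several cuts, she can use it to pick one that leaves Bob less. This is the ratchet effect familiar from repeated sales [9]. One therefore cannot expect the equilibrium of [1] to survive unchanged. We ask when its outcome survives, and what else can be sustained.

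### 1.3 Our Contributions

Throughout, the sets of cuts and valuations are finite, there is a non-risky cut, and no valuation is indifferent on a risky cut.

**One risky cut.** Theorem 1 gives a THP equilibrium with a selfish Bob for every horizon and every prior. Both conditions on the prior in [1] are removed.

**Any number of cuts.** Theorem 2 is the main result. For full-support priors on a common set of valuations, it turns every *stable schedule*, a finite object defined by linear inequalities, into an exact THP equilibrium. The error in total gain does not grow with $n$. When the cuts separate the valuations, stable schedules account for all approximate Nash equilibria with a deterministic path. Equilibria that randomize on the path are not characterized.

**The full information outcome.** Under full support and separation, Theorem 3 gives a necessary and sufficient condition for Alice to cut, in almost all stages, as if she knew the valuation of a selfish Bob. Necessity holds for randomized strategies too.

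Stable schedules are deterministic relatives of Pęski's finitely revealing profiles [7, 8]. Enforcing behavior with a terminal reward phase is an idea of Benoit and Krishna [10]. Here the rewards and threats come from beliefs that leave their earlier support after a deviation. Perfection permits such beliefs, and Nöldeke and van Damme [11] discuss them.

### 1.4 Notation and organization of the paper

We write $[1:r]=\{1,\dots,r\}$ and $x^+=\max(x,0)$. The unit vectors of $\mathbb R^r$ are $e_1,\dots,e_r$. Section 2 contains the model and the results. Section 3 proves Theorem 1, Section 4 constructs the equilibria of Theorem 2, and Section 5 gives the remaining proofs.

## 2 Divide and Choose with Implicit Information Transmission

### 2.1 The model

The cuts are numbered $0,1,\dots,r$. Cut $0$ is non-risky: both players receive $1/2$ and Bob does not move. A valuation is identified with a vector $v\in[-\frac12,\frac12]^r$, where $\frac12+v_j$ is the value of the left piece of cut $j$. The set $\mathcal V$ of valuations is finite, and $v_j\ne0$ for all $v\in\mathcal V$ and $j\in[1:r]$.

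Alice's valuation $a$ and Bob's valuation $b$ are drawn once from a commonly known pmf $q$ on $\mathcal V\times\mathcal V$. Each player sees only his or her own valuation. There are $n$ stages and all actions are public.

After a cut $j\ge1$, Bob chooses $s=+1$ (left) or $s=-1$ (right). We call $se_j$ the *trade* of that stage. Cut $0$ has trade $0$. We measure gains in excess of $1/2$ per stage. If the trades add up to $Z$, then
$$\text{Alice gains }-\langle a,Z\rangle,\qquad \text{Bob gains }\langle b,Z\rangle .$$
The gain of one stage lies in $[-\frac12,\frac12]$. The game of [1] is the case $r=1$.

The *pattern* of $v$ is $\operatorname{sgn}v\in\{\pm1\}^r$. Let $\mathcal P$ be the set of patterns of $\mathcal V$, and let $p=|\mathcal P|$. Bob is *selfish* if he chooses $s=\operatorname{sgn}b_j$. We call $\mathcal V$ *separated* if distinct valuations have distinct patterns. Two distinct additive valuations of finitely many divisible items disagree on an open set of cuts, so a sufficiently fine set of cuts separates them.

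An *agent* is a player together with a valuation and a history at which that player moves. In a perturbed game every action must be used with at least some positive probability, its *floor*. A profile is *THP* if it is a limit of equilibria among the agents of perturbed games whose floors tend to zero [12]. Such a profile is a sequential equilibrium and a Nash equilibrium.

A profile is a *$\Delta$-equilibrium* if no valuation of either player can raise its conditional expected total gain by more than $\Delta$. It has a *deterministic path* if each pair $(a,b)$ produces a single sequence of actions with probability one.

### 2.2 One risky cut

For $r=1$, let $\pi_a$ be the conditional probability, given $a$, that $b$ has the opposite sign. Theorem 4 of [1] requires $\frac12<\pi_a<1$ for all $a$.

**Theorem 1.** *Let $r=1$. For every $q$ and every $n\ge1$ there is a THP equilibrium in which Bob is selfish at every history and Alice behaves as follows. If $\pi_a=1$ she always risks, and if $\pi_a=0$ she never does. Otherwise, with $m$ stages left including the present one:*

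1. *If Bob has already made a choice, she risks exactly when his latest choice gave her a positive gain.*
2. *If he has not, she risks when $\pi_a(m+1)>1$ and does not when $\pi_a(m+1)<1$.*

In the case of equality Alice is indifferent, and her action is left unspecified. The strategy in [1] counts all past gains and losses, whereas this one looks only at the latest.

### 2.3 Main Result

A schedule specifies the order in which the players disclose their patterns, and what they trade between disclosures.

**Definition 1.** A *schedule* is a finite rooted binary tree. Each node $u$ carries a rectangle $A_u\times B_u\subseteq\mathcal P\times\mathcal P$ and a vector $z_u\in\mathbb R^r$, subject to the following rules.

- The root carries $\mathcal P\times\mathcal P$, and each leaf carries a single pair $(\alpha,\beta)$.
- Each internal node is owned by one player. Its children split the owner's set ($A_u$ for Alice, $B_u$ for Bob) into two nonempty parts and inherit the other set.
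- $z_u=0$ at each *diagonal* leaf $(\alpha,\alpha)$.
- $\sum_u\|z_u\|_1\le1$ along every path from the root to a leaf.

We write $Z(\alpha,\beta)$ for the sum of the $z_u$ on the path to $(\alpha,\beta)$.

**Definition 2.** In the *reduced game* of a schedule, the valuations are drawn from $q$ and play starts at the root. On arrival at a node $u$, either player may *withdraw*, which ends the game. Otherwise the trade $z_u$ is made and, if $u$ is internal, its owner names the next node among its children. Gains are computed from the sum of the trades made. A player is *truthful* if he or she never withdraws and always names the child containing the true pattern. The schedule is *stable* if truthful play is a Bayesian Nash equilibrium of the reduced game.

There are finitely many trees. On each of them stability is a finite system of linear inequalities in $(z_u)$, one for each player, valuation and pure strategy. Hence the set $\mathcal E$ of gain arrays
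$$\Big(-\langle a,Z(\operatorname{sgn}a,\operatorname{sgn}b)\rangle,\ \langle b,Z(\operatorname{sgn}a,\operatorname{sgn}b)\rangle\Big)_{a,b\in\mathcal V}$$
of stable schedules is a finite union of polytopes.

**Theorem 2.** *Let $p\ge2$ and let $q(a,b)>0$ for all $a,b\in\mathcal V$. There is a constant $C$, depending only on $\mathcal V$ and $q$, with the following properties.*

*(a) For every stable schedule and every $n\ge C$, the $n$ stage game has a THP equilibrium with a deterministic path whose total trade $Z_n(a,b)$ satisfies*
$$\|Z_n(a,b)-nZ(\operatorname{sgn}a,\operatorname{sgn}b)\|_1\le C\qquad\text{for all }a,b.$$

*(b) Suppose that $\mathcal V$ is separated. For every $n$ and $\Delta\ge0$, the array of total gains of any $\Delta$-equilibrium with a deterministic path is within $C(1+\Delta)$ of $n\mathcal E$ in the maximum norm.*

*In particular, if $\mathcal V$ is separated and $n\ge C$, the set of average gain arrays of THP equilibria with a deterministic path is within Hausdorff distance $C/n$ of $\mathcal E$.*

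The path in (a) is explicit. Some behavior off the path is supplied by a fixed point argument. We have not tried to make $C$ small.

**Remark 1.** Take any tree and any $\theta\in[0,1]$. Put $z_u=0$ at internal nodes and $z_u=\theta(\beta-\alpha)/(2r)$ at the leaf $(\alpha,\beta)$. By inequality (2) below, this schedule is stable for every prior. For $\theta=1$, both players gain linearly in $n$ whenever they disagree on some cut. For $\theta=0$, all gains stay bounded. So even for $r=1$, a full-support prior admits THP equilibria far from the one in [1].

### 2.4 The full information outcome

Suppose Alice knows that Bob is selfish and has pattern $\beta$. Then cut $j\ge1$ gives her $-a_j\beta_j$ and cut $0$ gives her $0$. Let $g(a,\beta)$ be the largest of these numbers, and let $j^*(a,\beta)$ be the smallest index attaining it. Let $Z^*(a,b)$ be the trade that results from this cut when $\beta=\operatorname{sgn}b$ and Bob is selfish. This is the outcome of unlimited spying in the sense of [1].

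**Theorem 3.** *Under the assumptions of Theorem 2, let $\mathcal V$ be separated. The following are equivalent.*

*(i) For all $b,b'\in\mathcal V$,*
$$\sum_a q(a,b)\,\langle b,Z^*(a,b)\rangle\ \ge\ \sum_a q(a,b)\,\langle b,Z^*(a,b')\rangle^+ .\tag{1}$$

*(ii) There is a constant $C'$ such that, for every $n\ge C'$, some THP equilibrium has trade $Z^*(a,b)$ in all but at most $C'$ stages, for all $a,b$.*

*(iii) Along some sequence $n\to\infty$ there are $o(n)$-equilibria, possibly randomized, in which the expected number of stages with a trade other than $Z^*(a,b)$ is $o(n)$.*

**Remark 2.** Suppose in addition that Alice's best cut is always unique. Against a selfish Bob she can learn his pattern in $r$ stages, so a best response makes a bounded expected number of other cuts. Hence, if (1) fails, then for all large $n$ no Nash equilibrium has Bob selfish at every history.

**Example.** The cake consists of chocolate and cream. The left piece of cut 1 is all the chocolate, and the left piece of cut 2 is two thirds of the chocolate. The valuations that give chocolate the weights $\frac13,\frac23,1$ are
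$$v^1=(-\tfrac16,-\tfrac5{18}),\qquad v^2=(\tfrac16,-\tfrac1{18}),\qquad v^3=(\tfrac12,\tfrac16).$$
The trades $Z^*(a,b)$ are as follows.

| | $b=v^1$ | $b=v^2$ | $b=v^3$ |
|---|---|---|---|
| $a=v^1$ | $0$ | $e_1$ | $e_2$ |
| $a=v^2$ | $-e_1$ | $0$ | $e_2$ |
| $a=v^3$ | $-e_1$ | $-e_2$ | $0$ |

Only imitation of $v^2$ can pay, and (1) reduces to
$$q(v^2,v^3)\ge2q(v^1,v^3),\qquad 3q(v^2,v^1)\ge2q(v^3,v^1).$$
The uniform prior violates the first inequality. Thus a second risky cut can already force Bob to give up selfish play.

## 3 Proof for One Risky Cut

### 3.1 A lemma on prescriptions

Both of our constructions *prescribe* an action to some agents and leave the others *free*. Watson [13] uses partial constructions in a similar way for sequential equilibrium. Floors depend on a parameter $\epsilon\to0$ and equal $\epsilon$ unless stated otherwise. A profile is *admissible* if it respects the floors and each prescribed agent puts exactly the floor on every non-prescribed action.

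**Lemma 1.** *Suppose that, for all small $\epsilon$ and at every admissible profile, each prescribed action is a best response of its agent. Then some THP equilibrium obeys all the prescriptions.*

*Proof.* Fix the prescribed agents at their admissible behavior. By Nash's theorem, the game among the free agents, restricted by the floors, has an equilibrium. By hypothesis the whole profile is then an equilibrium of the perturbed game. Take a convergent subsequence as $\epsilon\to0$. ∎

The horizon is fixed as $\epsilon\to0$. Ignoring the later trembles of prescribed agents therefore changes conditional gains by $o(1)$, uniformly over admissible profiles. So it suffices to show that a prescribed action has an advantage bounded away from zero when all later prescriptions are obeyed, whatever the free agents do.

### 3.2 Proof of Theorem 1

Prescribe the actions in the statement and leave the cases of equality free. Give Bob's unselfish choice at stage $t$ the floor $\epsilon^{2^t}$.

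*Alice's information sets.* If $\pi_a\in\{0,1\}$, she knows Bob's sign and her action does not affect later play, so the prescription is strictly best.

Let $0<\pi_a<1$, and suppose Bob's latest choice was made at stage $t$. A valuation for which that choice was unselfish produces the observed choices with probability at most $\epsilon^{2^t}$. A valuation for which it was selfish produces them with probability at least $(1-\epsilon)^n\epsilon^{2^t-2}$. In the limit, Alice is sure that the latest choice was selfish. If it favored her, risking yields $m|a|$ and waiting yields $(m-1)|a|$. If not, risking yields $-|a|$ and waiting yields $0$.

If Bob has not yet moved, risking yields $|a|(\pi_a(m+1)-1)$ and waiting yields $|a|(\pi_am-1)^+$. The prescribed action is again strictly better.

*Bob's information sets.* We compare his two choices for each $a$ separately. If $\pi_a\in\{0,1\}$, Alice ignores his choice, and selfishness is better by $2|b|$. Otherwise, if the signs differ, the selfish choice yields $m|b|$ and the other yields $-|b|$. If the signs agree, the selfish choice yields $|b|$ and the other yields at most $-|b|+|b|=0$. Lemma 1 completes the proof. ∎

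## 4 Proof of Trembling Hand Perfect Equilibrium for Many Cuts

We prove Theorem 2(a). The players follow a *script* that carries out the schedule. Blocks of bounded length are inserted to make all incentives strict. Leaving the script leads to a continuation in which the deviator's gain is bounded independently of $n$.

Put
$$\gamma=\min_{v,j}|v_j|,\quad \kappa=\min_{a,b}q(a,b),\quad \rho=\Big\lceil\frac{r+1}{\gamma}\Big\rceil\ge4,\quad H=2p(r+1)+\rho^2,\quad G=\Big\lceil\frac{2H+1}{\gamma}\Big\rceil .$$
Starting from $K_1=\rho^2$, define for $i\in[1:p]$
$$L_i=\Big\lceil\frac{2H+2G+K_i+1}{\kappa\gamma}\Big\rceil,\qquad m_{i+1}=2p+2G+rL_i+\rho^2,\qquad K_{i+1}=K_i+m_{i+1}.$$
None of these numbers depends on $n$ or on the schedule.

### 4.1 Two preliminary facts

**Lemma 2.** *Consider a stable schedule, a node $u$, and a valuation of one player whose pattern lies in that player's set at $u$. Let the opponent be truthful, and condition on the opponent's pattern lying in the opponent's set at $u$. Suppose a fraction $\lambda\in[0,1]$ of $z_u$ remains to be traded. Then truthful continuation is optimal, even if withdrawal is also allowed in the middle of any trade.*

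*Proof.* Truthful play reaches $u$ with positive probability. By stability it is therefore optimal both on arrival at $u$ and just after $z_u$ is traded. At both moments its value is nonnegative, since the player can avoid all further trades. The truthful value is affine in $\lambda$, so it is nonnegative for every $\lambda$.

The gain of any strategy is affine in each fraction at which it withdraws. Each withdrawal can thus be moved, without loss, to an endpoint of the outstanding part of its trade. Withdrawing at the end of a trade is the same as withdrawing on arrival at the next node. The resulting strategy either stops at once and gains $0$, or completes $z_u$ and continues as a strategy of the reduced game. Neither beats truthful play. ∎

The second fact concerns the trade $(\beta-\alpha)/2$. Suppose a player with valuation $v$ and pattern $\nu$ reports $\nu'$, while the opponent reports $\omega$. Whether the player is Alice or Bob, this trade is worth $\frac12\langle v,\nu'-\omega\rangle$. For $\nu'\ne\nu$ and $\theta\in[0,1]$,
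$$\tfrac\theta2\langle v,\nu'-\omega\rangle\ \le\ \tfrac12\langle v,\nu-\omega\rangle-\gamma\,\mathbf 1\{\omega\ne\nu\}.\tag{2}$$
Indeed, $\frac12\langle v,\nu-\mu\rangle=\sum_{j:\mu_j\ne\nu_j}|v_j|$ for every pattern $\mu$. Taking $\mu=\omega$ proves the case $\theta=0$, taking $\mu=\nu'$ proves the case $\theta=1$, and the left side is affine in $\theta$.

### 4.2 Scripts

For $z\in[-1,1]^r$ and an integer $N\ge0$, the *block* $[N,z]$ consists of $N$ rounds. In round $t$, for each $j$, the trade $(\operatorname{sgn}z_j)e_j$ is made $\lfloor t|z_j|\rfloor-\lfloor(t-1)|z_j|\rfloor$ times. The block has at most $N\|z\|_1$ stages.

Define the *ideal* cumulative trade to be $(t-1)z$ during round $t$ and $Nz$ at the end. It differs from the actual cumulative trade by at most $1$ in each coordinate. So over any part of a block, the actual and ideal gains differ by at most $r$.

A script is determined by a schedule, integers $N,L$, and a *signal cut* $k\in[1:r]$. Here we allow the root to carry any rectangle. At a node $u$ the script proceeds as follows.

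1. The block $[N,z_u]$ is played.
2. If $u$ is the leaf $(\alpha,\beta)$, the *bonus* block $[L,(\beta-\alpha)/2]$ is played. The script then ends in the mode $\mathsf S(\beta,\rho^2)$ defined below.
3. If $u$ is internal, a *split stage* is played, using a sign $s$. If Bob owns $u$, Alice makes cut $k$, and he names the first child by choosing $s$ and the second by choosing $-s$. If Alice owns $u$, she names the first child by cut $0$ and the second by cut $k$, which Bob must answer with $-s$.

Call $u$ an *exit node for $\alpha$* if one of its children is the diagonal leaf $(\alpha,\alpha)$. At other nodes we take $s=1$. At an exit node we make three provisions.

- The diagonal leaf is the first child. We take $s=\alpha_k$ if Bob is the owner and $s=-\alpha_k$ if Alice is. Thus $se_k$ benefits an owner with pattern $\alpha$.
- The split stage is preceded by a *gift*, consisting of $G$ stages with trade $se_k$.
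- If the second child is named, the split stage is followed by a *fee*, consisting of $G$ stages with trade $-se_k$.

A path in the tree has at most $2p-1$ nodes. It has at most one exit node, because no diagonal leaf lies below the second child of an exit node.

Every history carries sets $A,B\subseteq\mathcal P$ of *current* patterns for Alice and Bob. In a script these are $A_u$ and $B_u$, updated as soon as a child is named. A valuation is current if its pattern is. Current valuations are prescribed to follow the script and to name the child containing their pattern. The other valuations are free.

Naming the wrong child is a *lie*. An action that the script does not allow for any pattern is a *departure*. A departure is blamed on one pattern, the *suspect*. During the gift and the fee of an exit node for $\alpha$ owned by Bob, Bob's suspect is $\alpha$. In every other case a player's suspect is his or her first current pattern in some fixed order.

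The game starts with the *main script*. It uses the given stable schedule, $N=n-m_{p+1}$, $L=L_p$ and $k=1$. It leaves at least $\rho^2$ stages unused.

### 4.3 Play outside the scripts

For each pattern $\beta$ fix a pattern $\bar\beta\ne\beta$. In the following three modes, $B=\{\beta\}$ and the prescriptions apply to all valuations, current or not.

**Myopic mode $\mathsf M(\beta)$.** Alice makes the cut $j^*(a,\beta)$ and Bob is selfish. This mode lasts until the end of the game, whatever happens.

**Silent mode $\mathsf S(\beta,R)$, with $R\in\{2\rho,\rho^2\}$.** Alice makes cut $0$ until $R$ stages remain, and then $\mathsf M(\beta)$ starts. An earlier risky cut *resets* $A$ to $\{\bar\beta\}$ and starts $\mathsf P(\beta)$.

**Punishment mode $\mathsf P(\beta)$.** Alice is free. For each $j$, Bob answers the successive uses of cut $j$ with
$$\beta_j,\ \beta_j,\ -\beta_j,\ \beta_j,\ -\beta_j,\ \beta_j,\dots$$
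The cut that started the mode counts as a use. When $\rho$ stages remain, $\mathsf M(\beta)$ starts. If Bob disobeys before then, $B$ is *reset* to $\{\bar\beta\}$ and $\mathsf M(\bar\beta)$ starts.

A departure ends the script and replaces the deviator's current set by the suspect alone. Play then continues in one of three ways.

- If Bob departed and his suspect is $\beta$, then $\mathsf S(\beta,2\rho)$ starts.
- If Alice departed and $B=\{\beta\}$, every valuation of Bob is prescribed to answer her cut selfishly, if it was risky. Whatever he answers, $\mathsf S(\beta,2\rho)$ starts at the next stage.
- If Alice departed and $|B|=i+1\ge2$, the waiting mode starts.

**Waiting mode.** Here $A=\{\alpha\}$ for some $\alpha$, and Alice is free. The mode lasts until her first risky cut $k$, which may be the departure itself. If fewer than $m_{i+1}$ stages then remain, including the present one, all agents are free from that point on.

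Otherwise this cut opens the split stage at the root of an *auxiliary script*. That script has root $\{\alpha\}\times B$, all $z_u=0$, $N=0$, $L=L_i$, and signal cut $k$. If $\alpha\in B$, we make its root an exit node and omit the gift. The rest of its tree is fixed arbitrarily. A schedule with all $z_u=0$ is trivially stable, and this script also leaves at least $\rho^2$ stages unused.

In every script, $L=L_i$ for an index $i$ such that $|B|\le i$ whenever Alice moves. In an auxiliary script this holds because Bob makes the first move.

### 4.4 Trembles and beliefs

Let $\epsilon_1=\epsilon^{n+2}$, $\epsilon_2=\epsilon_1^2$ and $\epsilon_3=\epsilon_2^{\,n+1}$. All floors equal $\epsilon$, with the following exceptions.

| Action | Floor |
|---|---|
| A lie by Bob with pattern $\alpha$ at an exit node for $\alpha$ | $\epsilon_1$ |
| Any other lie by a current valuation | $\epsilon_2$ |
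| A departure by a current valuation whose pattern is not the suspect | $\epsilon_2$ |
| An action causing a reset to $\{\bar\beta\}$, by a valuation with another pattern | $\epsilon_3$ |
| Bob's unselfish answer to cut $j$ in a myopic mode | $j\epsilon$ |

The *weight* of a valuation at a history is the product of the probabilities with which it takes its player's past actions. The opponent's belief is proportional to $q(a,b)$ times this weight.

**Lemma 3.** *For small $\epsilon$, at every admissible profile and history, the weight of a non-current valuation is at most $\epsilon^2$ times that of any current valuation of the same player.*

*Proof.* Suppose first that the player's set has not been reset. A valuation stops being current exactly when it takes an action of probability $\epsilon_1$ or $\epsilon_2$. So, as long as no valuation has become current again, current weights are at least $\epsilon^n$ and all others are at most $\epsilon_1=\epsilon^{n+2}$.

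Without a reset, a valuation becomes current again only when Bob departs during the fee of an exit node for $\alpha$ that he owns. A history passes through at most one such node, because afterwards $A=\{\alpha\}$ and $\alpha\notin B$ in all scripts. After that departure, the valuations with pattern $\alpha$ have weight at least $\epsilon^n\epsilon_1$. All others have weight at most $\epsilon_2=\epsilon^{n+2}\epsilon_1$.

Finally, each player's set is reset at most once and never changes afterwards. After a reset, the current weights are at least $\epsilon_2^n$ and the others are at most $\epsilon_3$. ∎

From now on we may therefore take the opponent's valuation to be current.

In the main script, current valuations have taken only prescribed actions, so their weights tend to $1$. The limit beliefs there are those of Lemma 2. Bob's current weights also tend to $1$ in auxiliary scripts, where Alice has a single current pattern. Consequently, in every script each current pattern of the opponent has limit probability at least $\kappa$.

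### 4.5 Information sets outside the scripts

Note that $g(a,\beta)\ge\gamma$ if $\operatorname{sgn}a\ne\beta$. If $\operatorname{sgn}a=\beta$, then $g(a,\beta)=0$, and this value is attained only by cut $0$.

*Myopic mode.* Here we compute with the trembles included. No action affects later stages, so selfishness is strictly best for Bob. By Lemma 3, cut $j\ge1$ gives Alice the stage gain
$$-a_j\beta_j(1-2j\epsilon)+O(\epsilon^2).$$
For small $\epsilon$ her unique best cut is $j^*(a,\beta)$. The factor $1-2j\epsilon$ breaks ties in favor of the smallest index.

*Punishment mode.* Bob believes that Alice has pattern $\bar\beta$. If he obeys, coordinate $j$ of the cumulative trade in this mode stays in $\{0,\beta_j,2\beta_j\}$. He thus loses at most $r$ in the rest of the mode, whatever Alice does. She then makes a risky cut in each of the last $\rho$ stages, and every valuation of Bob gains at least $\gamma$ from each. Obedience yields at least $\gamma\rho-r\ge1$. Disobedience yields at most $1/2$, because in $\mathsf M(\bar\beta)$ she makes only cut $0$.

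*Silent mode.* Obedience gives Alice $Rg(a,\beta)$. After a risky cut, the total trade $Y$ in $\mathsf P(\beta)$ satisfies $\beta_jY_j\in\{0,1,2\}$ for all $j$, and $Y\ne0$. She receives $-\langle a,Y\rangle+\rho g(a,\beta)$. If $\operatorname{sgn}a\ne\beta$, obedience is better by at least $(R-\rho)\gamma-r\ge1$. If $\operatorname{sgn}a=\beta$, it is better by $\langle a,Y\rangle\ge\gamma$.

*Bob's answer to a departure when $|B|=1$.* Both answers lead to the same mode, so the selfish one is strictly better.

Next we bound the gain from leaving a script.

**Lemma 4.** *Suppose that the opponent is current and that all later prescriptions are obeyed. Counted from the stage of a departure onward, Bob's gain from his own departure is at most $\rho+\frac12$. Alice's gain from hers is at most $\rho+\frac12$ if $|B|=1$, and at most $K_i$ if $|B|\le i$.*

*Proof.* From the start of $\mathsf S(\beta,R)$ there are at most $R$ risky stages. This gives the first two bounds and the case $i=1$.

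Let $|B|=i+1$. Waiting produces no trade. Alice's first risky cut either comes with fewer than $m_{i+1}$ stages left, or starts an auxiliary script. That script has at most $m_{i+1}$ stages. It ends either in a silent mode, worth at most $K_1$, or in another departure by Alice with $|B|\le i$. By induction her gain is at most $m_{i+1}+K_i=K_{i+1}$. ∎

### 4.6 Information sets inside the scripts

Consider a current valuation $v$ of the player to move, in a script with $L=L_i$. Every non-prescribed action is a lie or a departure. Call the player *cornered* if the opponent's current set is $\{\operatorname{sgn}v\}$. The bonus gives a cornered player nothing, which is why the gift and the fee are needed.

Split the gain from the present stage onward into four parts:

- the *main part*, which is the ideal gain from the blocks $[N,z_u]$;
- the *bonus part*, which is the ideal gain from the bonus block;
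- the gain from the gift and the fee, which is at most $G$ in absolute value;
- the *remainder*, which collects rounding errors, split stages, and everything from a departure or from the end of the script onward.

There are at most $2p$ blocks and fewer than $2p$ split stages. Under obedience the remainder is therefore at least $-H$. By Lemma 4 it is always at most $H+K_i$. For a cornered player it is at most $H$, since $|B|=1$ when Alice is cornered.

A departure acts on the main part as a withdrawal. So by Lemma 2, no deviation raises the expected main part.

**Case 1: during the bonus block.** The leaf is $(\alpha,\beta)$ with $\alpha\ne\beta$, since a diagonal leaf has no stages. The remaining trades of the block benefit both players. Then $\mathsf S(\beta,\rho^2)$ gives each of them at least $\gamma\rho^2\ge2\rho$. A departure gives at most $\rho+\frac12$.

**Case 2: before the bonus block, not cornered.** With probability at least $\kappa$, the opponent's pattern differs from $\operatorname{sgn}v$. After a lie or a departure, the player receives at most a fraction of the bonus attached to a false report. By (2), the expected bonus part falls by at least $\kappa\gamma L_i$. The advantage of obedience is at least
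$$\kappa\gamma L_i-2G-2H-K_i\ge1 .$$

**Case 3: cornered, with pattern $\alpha$.** The player owns all remaining splits. Obedience leads through the exit node for $\alpha$ to the leaf $(\alpha,\alpha)$, and its bonus part is $0$. By (2), no behavior has a positive bonus part. Since Alice has pattern $\alpha$, no trade occurs from the start of $\mathsf S(\alpha,R)$ onward. There are three positions to consider, and only the last occurs in an auxiliary script.

*Before the gift.* Obedience collects the gift, worth at least $\gamma G$, and pays no fee. After a lie or a departure no exit node is reached. The advantage of obedience is at least $\gamma G-2H\ge1$.

*During the gift.* Obedience yields at least $\gamma$. A departure by Bob is an unselfish choice, and his suspect is $\alpha$. A departure by Alice is either cut $0$ or a cut answered selfishly by a Bob with her own pattern. In both cases the stage gain is at most $0$ and $\mathsf S(\alpha,2\rho)$ follows. So a departure yields at most $0$.

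*At the split stage of the exit node.* Obedience yields $|v_k|$ to Bob and $0$ to Alice. Alice can depart here only by another risky cut, which yields at most $-\gamma$. A lie by either player costs $|v_k|$ at once and starts the fee.

If the liar departs during the fee, then $\mathsf S(\alpha,2\rho)$ follows. In the departing stage Bob recovers $|v_k|$ and Alice recovers nothing. The total is at most $0$ for Bob and at most $-\gamma$ for Alice.

If the liar pays the whole fee, the main part is at most its truthful value, which is $0$ because the diagonal leaf carries no trade. The total is then at most $H-\gamma G\le-1$. In every case obedience is better by at least $\gamma$.

We have now checked all prescribed agents, so Lemma 1 gives a THP equilibrium that obeys the prescriptions. On its path the true valuations stay current, and the players go through the main script and then $\mathsf S(\beta,\rho^2)$. The path is thus deterministic.

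Apart from the blocks $[N,z_u]$, the path has at most $m_{p+1}$ risky stages. Rounding changes the total trade by at most $2pr$ in norm, and $n-N=m_{p+1}$. Part (a) therefore holds with $C=2m_{p+1}+2pr$. ∎

## 5 Proofs of the Converse and of the Full Information Criterion

In this section $\mathcal V$ is separated, and we identify valuations with their patterns.

### 5.1 Proof of Theorem 2(b)

We use Hoffman's bound [14]: if the polyhedron $\{x:Mx\le c\}$ is nonempty, then the distance to it from any point $x$ is at most $C_M\max_i(Mx-c)_i^+$, where $C_M$ depends only on $M$ and the norm.

Fix a $\Delta$-equilibrium with a deterministic path. Given $(a,b)$, the probability of a history is the product of the two weights, and it equals $0$ or $1$. Hence the pairs whose play passes through a given history form a rectangle. The next move partitions the mover's side of that rectangle.

The plays of all pairs form a tree. Contract each maximal unbranched stretch to a node $u$, and let $nz_u$ be the sum of the trades along it. Here a trade is credited to Bob's move, and a move that selects a branch belongs to that branch. Replace multiple branchings by successive binary ones, and split terminal rectangles down to single pairs, giving all new nodes zero trade.

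The result satisfies Definition 1, except perhaps for the rule on diagonal leaves. Moreover $nZ(a,b)$ is the total trade in the equilibrium.

Any pure strategy of the reduced game can be imitated in the $n$ stage game. The player follows the branches named. On withdrawing, Alice switches to cut $0$ and Bob switches to selfish play, so all later stage gains are nonnegative. At most one unwanted trade occurs, namely that of the move selecting the last branch. The imitation therefore earns at least $n$ times the reduced gain, minus $\frac12$.

It follows that $(z_u)$ violates each stability inequality by at most $(\Delta+1)/n$. These inequalities and the norm constraints define a polytope, which contains $0$. By Hoffman's bound, that polytope contains a point $(z'_u)$ within $O((\Delta+1)/n)$ of $(z_u)$. The constant is uniform because there are finitely many trees.

It remains to treat the diagonal leaves. At a leaf $u=(v,v)$ either player could withdraw, and their gains are opposite. Hence $\langle v,z'_u\rangle=0$. Setting $z'_u=0$ at these leaves thus changes no truthful gain. It creates no profitable deviation either, since a deviator could already withdraw there. We obtain a stable schedule with the required gains.

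The last assertion of Theorem 2 follows from (a), and from (b) with $\Delta=0$. ∎

### 5.2 Proof of Theorem 3

*(i) ⇒ (ii).* Take a tree in which Bob discloses his valuation completely and Alice then discloses hers. Put $z_u=Z^*(a,b)$ at the leaf $(a,b)$ and $z_u=0$ elsewhere.

Once Bob has disclosed a valuation with pattern $\beta$, any report or withdrawal gives Alice either $0$ or $-a_j\beta_j$ for some $j$. This is at most her truthful gain $g(a,\beta)$. If Bob reports $b'$, his best plan is to withdraw at exactly the leaves where he would lose. So (1) says that the schedule is stable.

Apply the construction of Section 4. If $Z^*(a,b)\ne0$, the block at the leaf consists of $n-m_{p+1}$ stages with this trade. If $Z^*(a,b)=0$, at most $m_{p+1}$ stages are risky. Thus (ii) holds.

*(ii) ⇒ (iii).* A THP equilibrium is a $0$-equilibrium.

*(iii) ⇒ (i).* Call a stage exceptional for a pair of valuations if its trade differs from the full information trade of that pair. Since $q$ has full support, the expected number of exceptional stages is at most some $D_n=o(n)$ for every pair. Put $t_n=\sqrt{n(D_n+1)}$, so that $t_n=o(n)$ and $D_n/t_n\to0$.

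Let Bob with valuation $b$ use the strategy of $b'$ until his accumulated gain falls below $-t_n$, and let him play selfishly afterwards. Against every $a$ he gains at least $-t_n-\frac12=-o(n)$.

Suppose $\langle b,Z^*(a,b')\rangle>0$. Then the switch requires more than $t_n$ stages that are exceptional for $(a,b')$. By Markov's inequality this has probability at most $D_n/t_n$. His expected gain against such an $a$ is therefore at least $n\langle b,Z^*(a,b')\rangle-o(n)$.

Altogether the deviation yields at least
$$n\sum_aq(a\mid b)\langle b,Z^*(a,b')\rangle^+-o(n),$$
while equilibrium play yields $n\sum_aq(a\mid b)\langle b,Z^*(a,b)\rangle+o(n)$. Dividing by $n$ and letting $n\to\infty$ gives (1). ∎

## References

[1] P. Delgosha and A. Gohari, "Information theoretic cutting of a cake," arXiv:1205.4144.

[2] S. J. Brams and A. D. Taylor, *Fair Division: From Cake-Cutting to Dispute Resolution*, Cambridge University Press, 1996.

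[3] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*, MIT Press, 1995.

[4] S. Brânzei, M. Hajiaghayi, R. Phillips, S. Shin and K. Wang, "Dueling over dessert, mastering the art of repeated cake cutting," arXiv:2402.08547.

[5] S. Brânzei and R. Phillips, "Dueling over multiple pieces of dessert," arXiv:2602.11486.

[6] A. Salomon and F. Forges, "Bayesian repeated games and reputation," *Journal of Economic Theory* 159 (2015), 70–104.

[7] M. Pęski, "Repeated games with incomplete information on one side," *Theoretical Economics* 3 (2008), 29–84.

[8] M. Pęski, "Repeated games with incomplete information and discounting," *Theoretical Economics* 9 (2014), 651–694.

[9] O. Hart and J. Tirole, "Contract renegotiation and Coasian dynamics," *Review of Economic Studies* 55 (1988), 509–540.

[10] J.-P. Benoit and V. Krishna, "Finitely repeated games," *Econometrica* 53 (1985), 905–922.

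[11] G. Nöldeke and E. van Damme, "Switching away from probability one beliefs," discussion paper, Sonderforschungsbereich 303, University of Bonn, 1990.

[12] R. Selten, "Reexamination of the perfectness concept for equilibrium points in extensive games," *International Journal of Game Theory* 4 (1975), 25–55.

[13] J. Watson, "Partially constructed sequential equilibrium," note, University of California, San Diego, 2023.

[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952), 263–265.
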